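# Kihlstrom–Mirman and Epstein–Zin consumption at long horizons: agreement, separation and cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sophisticated agent with Kihlstrom–Mirman preferences has been observed numerically to consume almost like an Epstein–Zin agent. We study what remains of this resemblance as the horizon grows. The setting is a Black–Scholes market, CRRA-CES preferences with risk aversion $\alpha$ and elasticity of intertemporal substitution $\psi\neq1$, and equilibria in strategies proportional to wealth. For all parameter values, the time average of the consumption-wealth ratio converges to an explicit limit. This is the Epstein–Zin limit except on an explicit open set of parameters, where it is strictly larger. The ratio itself converges whenever $\psi>1$ or $\alpha\psi\le2$. The first condition is sharp. For every $\psi<1$ there are a risk aversion, a random bequest weight, and possibly negative interest and discount rates for which the ratio is periodic and nonconstant. For small $\psi$, both rates can be taken positive.

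## 1 Introduction

We consider an agent who, at each date $t$, ranks consumption plans by
$$
\frac1{1-\alpha}\,\mathbb E_t\left[\left(\int_t^Te^{-\delta(s-t)}c(s)^\rho\,ds+Ke^{-\delta(T-t)}X_T^\rho\right)^{\frac{1-\alpha}{\rho}}\right],\tag{1.1}
$$
where $X_T$ is terminal wealth and $K$ is a bequest weight. These are the CRRA-CES preferences of Kihlstrom and Mirman (1974, 1981), henceforth KM. Like the recursive utility of Epstein and Zin (1989), henceforth EZ, they keep risk aversion $\alpha$ apart from the elasticity of intertemporal substitution $\psi=1/(1-\rho)$. They do so within expected utility, at the price of dynamic inconsistency.

De Gennaro Aquino, Desmettre, Havrylenko and Steffensen (2024), henceforth DDHS, developed the continuous-time equilibrium theory for such agents. In a Black–Scholes market they found that the KM and EZ portfolios coincide, and that KM consumption is governed by a generally infinite system of ODEs. Their numerical solutions are very close to the EZ rule, which led them to suggest a fundamental agreement between the two models. An agreement would mean that EZ behavior can be reproduced without leaving expected utility.

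We examine this suggestion at long horizons, in their market and for strategies proportional to wealth. Let $\nu$ be the stationary EZ consumption rate, so that the EZ consumption-wealth ratio tends to $\nu^+=\max\{\nu,0\}$. There are three findings.

1. The time average of the KM ratio always converges. Its limit is $\nu^+$, unless $\alpha$ and $\psi$ lie on the same side of one and $\nu$ lies in an explicit interval $(-\psi\nu_c,\nu_c)$. There the limit $m_*$ is strictly larger and solves
$$\sqrt{m_*}+\sqrt{(m_*-\nu)/\psi}=\sqrt{\nu_c}.$$
With the market data of DDHS and $\alpha=\psi=2$, this happens for all discount rates between 1.8% and 2.9%.

2. The ratio itself converges if $\psi>1$ or $\alpha\psi\le2$. A further criterion covers the remaining calibration of DDHS.

3. For every $\psi<1$, convergence can fail through endogenous cycles. The examples use large risk aversion and a random bequest weight. They may require negative rates unless $\psi$ is small.

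The proofs replace the ODE system by one McKean–Vlasov equation, in which the whole difference between KM and EZ is a Jensen gap. The main new tool is a comparison principle for this gap.

**Related literature.** Consistent planning under KM preferences goes back to Kihlstrom (2009). The equilibrium notion is that of Ekeland and Pirvu (2008); see also Björk, Khapko and Murgoci (2021). The December 2026 revision of DDHS adds conditional existence results for the ODE system and shows that the KM and EZ portfolios differ under stochastic volatility. We know of no long-horizon result for this system. Kocherlakota (1990) proved an observational equivalence between EZ and additive utility under i.i.d. growth. Herdegen, Hobson and Jerome (2023) identified difficulties with infinite-horizon EZ utility when $(1-\alpha)/\rho<0$, which is also where the two limits can separate.

Several ingredients are borrowed. The law of the Brownian perpetuity is due to Dufresne (1990). For a fixed drift, changes of regime in the negative moments of exponential Brownian functionals are known from Kawazu and Tanaka (1993) and Hariya and Yor (2004); see Matsumoto and Yor (2005). Here the drift is endogenous. Our comparison principle uses the derived utility of Kihlstrom, Romer and Williams (1981). One estimate uses entropies built from stationary solutions, as in Audusse and Perthame (2005). The cycles come from the bifurcation theorem of Chow, Mallet-Paret and Yorke (1978).

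**Structure of the paper.** Section 2 presents the model and its reduction. Section 3 states the long-horizon results, and Section 4 applies them to two calibrations. Section 5 concludes. Appendix A contains the proofs.

## 2 Kihlstrom–Mirman preferences

### 2.1 Setup

Wealth evolves according to
$$dX_t=\big(X_t(r+\lambda\pi)-c\big)\,dt+X_t\pi\sigma\,dW_t,$$
with $\lambda,\sigma>0$. We allow $r,\delta\in\mathbb R$, $\alpha>0$, and $\rho<1$ with $\rho\ne0$. If $\alpha=1$, the reward is $1/\rho$ times the expected logarithm of the inner bracket in (1.1). Set
$$
\theta=\frac{1-\alpha}\rho,\qquad \eta=\frac{\rho^2\lambda^2}{2\alpha^2\sigma^2},\qquad \nu=\psi\delta+(1-\psi)\Big(r+\frac{\lambda^2}{2\alpha\sigma^2}\Big),
$$
$$
\zeta=(1-\theta)\eta,\qquad \tilde\nu=\nu+\psi\zeta,\qquad \chi=1-\alpha\psi=(\psi-1)(\theta-1).
$$

For a positive random variable $Y$, write $\|Y\|_p=(\mathbb EY^p)^{1/p}$ and $\|Y\|_0=\exp\mathbb E\log Y$. Call $Y$ *regular* if, for some $\varepsilon>0$, $\mathbb EY^p<\infty$ for every real $p<\theta+\varepsilon$. The bequest weight $K$ is regular, independent of $W$, and revealed only at $T$. DDHS take $K=1$.

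Let $\tau=T-t$ denote the time to go. A *proportional strategy* is a pair of continuous deterministic functions $\pi(\tau)$ and $m(\tau)>0$, with consumption $c=mX$. Denote the reward (1.1) by $J$.

**Definition 2.1.** A proportional strategy $\hat{\boldsymbol u}$ is an *equilibrium* if, for all $t<T$, $x>0$ and proportional $\boldsymbol u$,
$$\liminf_{h\downarrow0}\frac{J(t,x,\hat{\boldsymbol u})-J(t,x,\boldsymbol u_h)}h\ge0,$$
where $\boldsymbol u_h$ follows $\boldsymbol u$ on $[t,t+h)$ and $\hat{\boldsymbol u}$ afterwards.

The EZ benchmark of DDHS is the ratio $m_{EZ}$ that solves $\dot m_{EZ}=m_{EZ}(\nu-m_{EZ})$ with $m_{EZ}(0)=1$. It tends to $\nu^+$ as $\tau\to\infty$.

### 2.2 The equilibrium as a McKean–Vlasov equation

Let $B$ be a Brownian motion. Given a regular $R_0$ independent of $B$ and a continuous *input* $k\ge0$, consider
$$dR_\tau=\big(k(\tau)+\zeta R_\tau\big)\,d\tau+\sqrt{2\eta}\,R_\tau\,dB_\tau.\tag{2.1}$$
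Put $N_u=\exp(\sqrt{2\eta}B_u-\theta\eta u)$, so that $\|N_u\|_p=e^{(p-\theta)\eta u}$. By time reversal,
$$R_\tau\overset{d}=R_0N_\tau+\int_0^\tau k(\tau-u)N_u\,du.\tag{2.2}$$
With $M_p(\tau)=\mathbb ER_\tau^p$, define
$$
L=\|R\|_\theta,\quad m=k\frac{M_{\theta-1}}{M_\theta},\quad G=\Big(\frac{\|R\|_{\theta-1}}{\|R\|_\theta}\Big)^{\theta-1},\quad v=\frac{M_\theta M_{\theta-2}}{M_{\theta-1}^2}-1.\tag{2.3}
$$
We call $G$ the *Jensen gap*. It satisfies $G\ge1$ if $\theta\le1$ and $G\le1$ if $\theta\ge1$. Also $v\ge0$. Multiplying $R$ and $k$ by the same constant leaves $m$, $G$ and $v$ unchanged.

**Proposition 2.2.** For $R_0=\|K\|_\theta^{\psi-1}K$, exactly one continuous input on $[0,\infty)$ satisfies
$$k(\tau)=e^{\nu\tau}G(\tau)^{\psi-1}.\tag{2.4}$$
For every $T$, the only equilibrium in the sense of Definition 2.1 is $\pi=\lambda/(\alpha\sigma^2)$ together with the corresponding function $m$ in (2.3).

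Replacing $G$ by $1$ in the equilibrium equations (A.3) below gives the EZ rule.

## 3 From finite to long horizons

### 3.1 Informal arguments

In equilibrium, $\dot m/m=\nu-m+\psi\dot G/G$. If the Jensen gap settles down, then $m$ should tend to $\nu^+$.

Under the stationary EZ rule, however, the logarithm of discounted felicity has drift $-(\nu+\theta\eta)$. If $\theta<0$ and $\nu\le|\theta|\eta$, lifetime utility diverges almost surely. The expectation in (1.1) is then dominated by rare paths. The gap can grow exponentially, and its growth rate adds to consumption.

**Definition 3.1.** Let $\nu_c=\max\{-\theta,0\}\,\eta$, and let $\Xi(\mu)=\sqrt\mu+\sqrt{(\mu-\nu)/\psi}$ for $\mu\ge\nu^+$. Set
$$m_*=\min\{\mu\ge\nu^+:\ \Xi(\mu)\ge\sqrt{\nu_c}\}.$$

Explicitly, $m_*=\nu^+$ unless $\theta<0$ and $-\psi\nu_c<\nu<\nu_c$. In that case,
$$m_*=\frac{\nu_c}{\rho^2}\Big(1-\sqrt{(1-\rho)(1-\rho\nu/\nu_c)}\Big)^2>\nu^+.\tag{3.1}$$

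### 3.2 Main theorems

**Theorem 3.2.** Let $m$ be the equilibrium consumption-wealth ratio, for any parameters and any regular $K$. Then:

**(R1)** $\displaystyle\frac1\tau\int_0^\tau m(u)\,du\to m_*$ as $\tau\to\infty$.

**(R2)** $m(\tau)\to m_*$ under any one of the following conditions:

- (C1) $\psi>1$.
- (C2) $\alpha\psi\le2$.
- (C3) $\nu\le0$.
- (C4) $K=1$, $\theta>1$, $\tilde\nu>0$, and some $\bar v>0$ satisfies
$$\chi^2\bar v<1,\qquad \bar v\,\min\{\theta_0,\,2-(\theta-2)\bar v\}\,\min\{1,\tilde\nu\}>2\eta,$$
where $\theta_0=\theta+2-\lceil\theta\rceil\in(1,2]$.

For $K=1$ and fixed preferences with $\theta>1$, condition (C4) holds whenever $\eta$ is small enough relative to $\min\{1,\nu\}$. The next result shows that the threshold in (C1) cannot be lowered.

**Theorem 3.3.** Let $\psi<1$.

(i) For every sufficiently large integer $n$, with $\alpha=1-n\rho$, and for every $\eta>0$, there are $\nu>0$ and a regular $K$ such that $m$ is periodic and nonconstant.

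(ii) If $\psi$ is sufficiently small, such an example exists with $r>0$ and $\delta>0$.

**Remark 3.4.** The weight $K$ in Theorem 3.3 has the law of the utility index obtained by following the periodic rule forever. The rule is therefore also an equilibrium of the infinite-horizon problem without bequest.

When $\theta<1$, Theorem 3.2 rests on the following comparison principle. It holds for arbitrary inputs and does not use (2.4).

**Lemma 3.5.** Let $\theta<1$, and let $R^1,R^2$ solve (2.1) with positive inputs $k_1,k_2$. Assume that $R_0^1$ is deterministic and that $m_1\ge m_2$ on $[0,\tau_0]$. Then
$$v_1(\tau_0)\le v_2(\tau_0)\qquad\text{and}\qquad G_1(\tau_0)\le G_2(\tau_0).$$

The lemma also ranks the two models at finite horizons.

**Corollary 3.6.** If $\theta<1$, $K=1$ and $\tilde\nu<1$, then $m$ is strictly decreasing and $m(\tau)\ge m_{EZ}(\tau)$ for all $\tau$.

## 4 Application: two calibrations

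Take the market of DDHS, $(r,\lambda,\sigma)=(0.02,\,0.07,\,0.2)$, and $K=1$.

**Low elasticity.** DDHS use $\psi=1/2$, $\delta=0.01$ and $\alpha\in\{2,3,4,10\}$. The first three values satisfy (C2). For $\alpha=10$ we have $\theta=9$, $\chi=-4$, $\eta=0.0006125$ and $\tilde\nu=0.0156125$, so (C4) holds with $\bar v=0.05$. In all four cases $m(\tau)-m_{EZ}(\tau)\to0$. The resemblance that they observed becomes exact in the limit.

**High elasticity.** Let $\alpha=\psi=2$. Then (C1) holds, $\theta=-2$ and $\nu_c\approx0.00766$. The limiting ratios, in percent per year, are:

| $\delta$ | 0.020 | 0.023 | 0.026 | 0.028 | 0.030 |
|---|---|---|---|---|---|
| EZ, $\nu^+$ | 0 | 0 | 0.138 | 0.538 | 0.938 |
| KM, $m_*$ | 0.019 | 0.114 | 0.324 | 0.567 | 0.938 |

In the first two columns the EZ agent postpones consumption indefinitely, while the KM agent does not.

## 5 Conclusions and outlook

In the Black–Scholes market, KM and EZ agents have the same long-run average consumption rate exactly outside the window $-\psi\nu_c<\nu<\nu_c$. An elasticity above one rules out cycles. Every elasticity below one admits them for suitable rates, risk aversion and bequest weight.

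Two questions are left open. We have not located the exact boundary of pointwise convergence in the region $\psi<1$, $\alpha\psi>2$, $\nu>0$. We have also not shown that convergence can fail for a deterministic bequest weight.

## A Proofs

Throughout, $c$ and $C$ denote positive constants that may change from line to line. On bounded time intervals, $\sup_\tau R_\tau^p$ is integrable for every $p<\theta+\varepsilon$. This justifies the differentiations under the expectation below.

### A.1 Proof of Proposition 2.2

For any input, Itô's formula gives
$$\dot M_p=pkM_{p-1}+\eta p(p-\theta)M_p,\qquad p\le\theta.\tag{A.1}$$
Consequently, using $\mathbb E\log R$ when $\theta=0$,
$$\dot L=mL=kG,\qquad \dot G/G=(1-\theta)(\eta-mv).\tag{A.2}$$

*Solving (2.4).* By (A.2), $G(\tau)$ lies between $1$ and $G(0)e^{\zeta\tau}$, whatever the input. On a bounded interval, the map $k\mapsto e^{\nu\tau}G^{\psi-1}$ therefore takes values among positive continuous functions bounded by a fixed $\bar k$. For inputs $k,k'\le\bar k$, the solutions of (2.1) lie between those with inputs $0$ and $\bar k$. The mean value theorem and (2.2) then give
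$$|G(\tau)-G'(\tau)|\le C\int_0^\tau|k-k'|,$$
where $G'$ is the gap for $k'$. Picard iteration yields a unique fixed point.

*The equilibrium condition.* Under a proportional strategy $(\pi,m)$, the inner bracket of (1.1) has the law of $x^\rho Y_\tau$, where $Y_0=K$ and
$$dY=\Big(m^\rho+\big[\rho(r+\lambda\pi-m)+\tfrac12\rho(\rho-1)\sigma^2\pi^2-\delta\big]Y\Big)d\tau+|\rho|\sigma\pi Y\,dB.$$
The reward is a smooth function of $x\|Y_\tau\|_\theta^{1/\rho}$ with positive derivative. Moreover,
$$\frac1\rho\frac d{d\tau}\log\|Y\|_\theta=\frac{m^\rho}\rho\,\frac{\mathbb EY^{\theta-1}}{\mathbb EY^\theta}-m+\lambda\pi-\frac12\alpha\sigma^2\pi^2+r-\frac\delta\rho .$$
A deviation of length $h$ changes $(\pi,m)$ only on $(\tau-h,\tau]$, and it changes the ratio of moments by $o(1)$. So Definition 2.1 holds exactly when $(\pi(\tau),m(\tau))$ maximizes the strictly concave right-hand side at every $\tau$. That is,
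$$\pi=\frac\lambda{\alpha\sigma^2},\qquad m^{1-\rho}=\frac{\mathbb EY^{\theta-1}}{\mathbb EY^\theta}.$$
These are the conditions found by DDHS.

With this $\pi$, set $\ell=\|K\|_\theta^\psi\exp\int_0^\tau m$ and $R=\ell^\rho e^{(1-\rho)\nu\tau}Y$. Then $R$ solves (2.1) with the stated initial value and with input $k=\dot\ell^\rho e^{(1-\rho)\nu\tau}$. Also $L(0)=\ell(0)$. The map $m\mapsto k$ is a bijection of the positive continuous functions.

The condition on $m$ now reads $m=kM_{\theta-1}/M_\theta$. By (A.2), it is successively equivalent to $\ell=L$, to $\dot\ell=kG$, to $\dot\ell=e^{\nu\tau}G^\psi$, and to (2.4). ∎

For later use we record that, in equilibrium and with $a=1/m$,
$$\dot L=e^{\nu\tau}G^\psi,\qquad k=(mL)^\rho e^{(1-\rho)\nu\tau},\qquad \frac{\dot m}m=\nu-m+\psi\frac{\dot G}G,\tag{A.3}$$
$$\dot a=1+\psi(1-\theta)v-\tilde\nu a.\tag{A.4}$$

### A.2 Proof of Lemma 3.5

We work on $[0,\tau_0]\times[0,\infty)$ and use the following maximum principle.

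**(MP)** Let $S$ and $S_\tau$ be continuous, with $S(0,\cdot)\le0$ and $S^+\to0$ uniformly as $x\to\infty$. Suppose that $S_\tau\le CS$ wherever $S(\tau,\cdot)$ attains a positive global maximum. Then $S\le0$.

Indeed, otherwise $e^{-(C+1)\tau}S$ would attain a positive maximum at a time $\tau>0$, where $S_\tau\ge(C+1)S$.

When applying (MP), note that $\eta x^2S_{xx}+VS_x\le0$ at a spatial maximum, including one at $x=0$, provided that $V(\tau,0)\ge0$.

Define the derived utilities $f_i(\tau,x)=\mathbb E(R_\tau^i+x)^\theta/\theta$, with the logarithm if $\theta=0$. Their $x$-derivatives of every order are continuously differentiable in $(\tau,x)$. By Itô's formula,
$$\partial_\tau f_i=(k_i+\zeta x)\,\partial_xf_i+\eta x^2\,\partial_{xx}f_i.\tag{A.5}$$
Let $\Gamma_i=-\partial_{xx}f_i/\partial_xf_i>0$, and write $\Gamma=\Gamma_1$. Primes denote spatial derivatives. The Cauchy–Schwarz inequality gives $\Gamma'<0$. Since $x^j|\partial_x^{j+1}f_1|\le C_j\,\partial_xf_1$, we also have
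$$|\Gamma^{(j)}(\tau,x)|\le C(1+x)^{-j-1},\qquad j=0,1,2.\tag{A.6}$$

*Step 1: the relative risk aversion $w=x\Gamma$ is concave in $x$.* From (A.5),
$$w_\tau=\eta x^2w_{xx}+Vw_x-k_1\Gamma,\qquad V=k_1+(\zeta+2\eta-2\eta w)x.$$
Thus $S=w_{xx}=x\Gamma''+2\Gamma'$ satisfies
$$S_\tau=\eta x^2S_{xx}+(V+4\eta x)S_x+(2\eta+2V_x-2\eta xw_x)S-4\eta w_x^2-k_1\Gamma''.$$
By (A.6), the coefficient of $S$ is bounded and $S$ vanishes uniformly at infinity. Where $S>0$ we have $\Gamma''>0$, because $\Gamma'<0$. Initially $w=(1-\theta)x/(R_0^1+x)$, which is concave. Hence (MP) gives
$$x\Gamma''+2\Gamma'\le0.\tag{A.7}$$

*Step 2: matching the two derived utilities.* Rescale $(R^2,k_2)$ so that $L_2(\tau_0)=L_1(\tau_0)$. Since $\dot L_i/L_i=m_i$, we get $L_2\ge L_1$ on $[0,\tau_0]$.

Let $n_i(\tau,x)=\|R_\tau^i+x\|_\theta$. Its derivative $n_i'$ is the Jensen gap of $R_\tau^i+x$. This derivative is nonincreasing in $x$ by Cauchy–Schwarz. It equals $G_i$ at $x=0$ and tends to $1$ at infinity. Because $L_2\ge L_1$, there is a unique $\phi(\tau,x)\ge0$ with
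$$n_1(\tau,\phi)=n_2(\tau,x),\qquad\text{equivalently}\qquad f_1(\tau,\phi)=f_2(\tau,x).$$
Put $P=\phi_x$, and now let $S=\phi_{xx}$. Then
$$P=\frac{n_2'(x)}{n_1'(\phi)}\in[1/G_1,\,G_2],\qquad S=P^2\Gamma(\phi)-P\Gamma_2(x).\tag{A.8}$$
In particular, $1+\phi$ is comparable to $1+x$. As $x\to\infty$, we have $P\to1$, and $S^+\to0$ uniformly. Initially $\phi=n_2-R_0^1$, which is concave.

*Step 3: $\phi$ stays concave.* In this step, $\Gamma$ and its derivatives are evaluated at $\phi$. By (A.5),
$$\phi_\tau=\eta x^2S+(k_2+\zeta x)P-k_1-\zeta\phi+\eta\Gamma\,(\phi^2-x^2P^2).$$
Differentiating twice gives
$$S_\tau=\eta x^2S_{xx}+\big[k_2+(\zeta+4\eta)x-2\eta\Gamma x^2P\big]S_x+\kappa S-2\eta\Gamma x^2S^2+\eta P^2QH,$$
where
$$Q=\phi-xP,\qquad H=(\phi+xP)\Gamma''+4\Gamma',$$
$$\kappa=\zeta+2\eta+2\eta\Gamma\,(\phi-4xP)+\eta\Gamma'\,(\phi^2-5x^2P^2).$$
By (A.6) and (A.8), $\kappa$ is bounded and $|H|\le C(1+x)^{-2}$. Consider a positive global maximum of $S(\tau,\cdot)$.

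- Suppose $Q\ge0$. Then $\phi+xP\in[0,2\phi]$. The affine function $z\mapsto z\Gamma''+4\Gamma'$ is negative at $z=0$, and it is nonpositive at $z=2\phi$ by (A.7). So $QH\le0$.
- Suppose $Q<0$. Then $Q=\phi(\tau,0)-\int_0^xzS(\tau,z)\,dz\ge-x^2S/2$. So $|QH|\le CS$.

Thus (MP) applies, and $S\le0$.

*Step 4: conclusion.* At $\tau_0$ we have $\phi(\tau_0,0)=0$, so $P(\tau_0,0)=G_2/G_1$. Since $P$ decreases to $1$, this gives $G_1\le G_2$. By (A.8), $S(\tau_0,0)\le0$ means $\Gamma_1(0)/G_1\le\Gamma_2(0)/G_2$. Finally, $\Gamma_i(0)/G_i=(1-\theta)(1+v_i)/L_i$ and $L_1(\tau_0)=L_2(\tau_0)$, so $v_1\le v_2$. ∎

### A.3 Proof of Theorem 3.2 for $\theta\le1$, and of Corollary 3.6

We show that $m\to m_*$ for every $\theta\le1$. If $\theta=1$, then $G\equiv1$ and the claim follows from (A.3). Let $\theta<1$. In Steps 1–3, $R_0=b$ is deterministic with $b\tilde\nu<1$.

*Step 1: monotonicity.* We have $a(0)=b$ and $v(0)=0$, so $\dot a(0)>0$ by (A.4). Suppose that $\dot a$ first vanishes at $\tau_1$. Then $m$ decreases on $[0,\tau_1]$. Apply Lemma 3.5 to $R$ and its time shifts $R_{s+\cdot}$. It shows that $v$ and $G$ are nondecreasing on $[0,\tau_1]$. By (A.4),
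$$\frac d{d\tau}\big(e^{\tilde\nu\tau}\dot a\big)=e^{\tilde\nu\tau}\psi(1-\theta)\dot v\ge0,$$
which contradicts $\dot a(\tau_1)=0$.

Hence $m$ decreases strictly to a limit $\mu\ge0$, and $G$ is nondecreasing. By (A.3), $\dot a\le1-\nu a$, with equality for $1/m_{EZ}$. Taking $b=1$ proves Corollary 3.6.

*Step 2: $\mu\ge m_*$.* We have $\log L=\mu\tau+o(\tau)$. By (A.3),
$$0\le\psi\log G=\log m+\log L-\nu\tau\le(\mu-\nu)\tau+o(\tau).\tag{A.9}$$
So $\mu\ge\nu^+$, which suffices if $\theta\ge0$.

Let $p=-\theta>0$ and $s\in(0,1)$. Hölder's inequality and $R_\tau/b\ge N_\tau$ give
$$\big(\mathbb E(R_\tau/b)^{-p}\big)^{1+ps}\le\big(\mathbb E(R_\tau/b)^{-p-1}\big)^{ps}\;\mathbb EN_\tau^{-p(1-s)}.$$
After taking logarithms, this reads
$$\frac{\log(L/b)}s+\frac{\log G}{1-s}\ge\nu_c\tau.$$
Minimizing over $s$ yields $\sqrt{\log(L/b)}+\sqrt{\log G}\ge\sqrt{\nu_c\tau}$. Together with (A.9), this gives $\Xi(\mu)\ge\sqrt{\nu_c}$.

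*Step 3: $\mu\le m_*$.* Suppose that $\mu>m_*$. Then $\mu>0$, and $\beta:=\mu-(\mu-\nu)/\psi<\mu$. By (A.3), $\log k=\beta\tau+o(\tau)$. In the representation (2.2), therefore,
$$R_\tau\le e^{o(\tau)}\max_{u\le\tau}e^{\beta(\tau-u)}N_u,\tag{A.10}$$
with a deterministic $o(\tau)$.

Let $\theta\ge0$ and $p>\theta$. For $\theta<p'<p$, the process $N^{p'}$ is a submartingale. Doob's inequality gives $\|\max_{u\le\tau}N_u\|_p\le Ce^{(p-\theta)\eta\tau}$. Letting $p\downarrow\theta$, we obtain $\mu\le\beta^+<\mu$, a contradiction.

Let $\theta<0$, so that $\log N$ has drift $\nu_c$. Let $\mathbb Q$ be the measure that changes this drift to $d$ on $[0,\tau]$. Its relative entropy is $(d-\nu_c)^2\tau/(4\eta)$. By Jensen's inequality,
$$\log L\le\mathbb E^{\mathbb Q}\log R_\tau+\frac{(d-\nu_c)^2\tau}{4\nu_c}.$$
With (A.10), this gives
$$\mu\le\max\{\beta,d\}+\frac{(d-\nu_c)^2}{4\nu_c}\qquad\text{for all }d\in\mathbb R.$$
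If $\beta\ge\nu_c$, the choice $d=\nu_c$ gives $\mu\le\beta$. If $\beta\le-\nu_c$, the choice $d=-\nu_c$ gives $\mu\le0$. Both are impossible. If $|\beta|<\nu_c$, the choice $d=\beta$ gives
$$\sqrt\mu\le\frac{\nu_c+\beta}{2\sqrt{\nu_c}},\qquad\sqrt{\mu-\beta}\le\frac{\nu_c-\beta}{2\sqrt{\nu_c}}.$$
Adding these yields $\Xi(\mu)\le\sqrt{\nu_c}\le\Xi(m_*)$. This is impossible too, since $\Xi$ is strictly increasing.

*Step 4: general $K$.* Choose $0<b<\min\{L(0),a(0)\}$ with $b\tilde\nu<1$. Mark the equilibrium started from $R_0=b$ by a superscript $b$.

As long as $a^b\le a$, Lemma 3.5 gives $v^b\le v$. By (A.4), $e^{\tilde\nu\tau}(a-a^b)$ is then nondecreasing. Hence $m<m^b$ at all times, and $\limsup m\le m_*$.

Lemma 3.5 also gives $G^b\le G$, so $L^b\le L$ by (A.3). Therefore
$$\int_0^\infty(m^b-m)\le\log\big(L(0)/b\big)<\infty.$$
It follows that $\int_\tau^{\tau+h}m\to hm_*$ for each $h>0$. Since $\dot m\le\tilde\nu m$, this integral is at most $he^{|\tilde\nu|h}m(\tau)$. Letting $h\downarrow0$ gives $\liminf m\ge m_*$. ∎

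### A.4 Proof of Theorem 3.2 for $\theta>1$

Here $G\le1$ and $m_*=\nu^+$.

*Step 1: the case $\nu\le0$.* By (A.3), $m\le1/L$. If the increasing function $L$ is unbounded, then $m\to0$. Otherwise $m$ is integrable. Since $\dot m\ge(\tilde\nu-m)m\ge-Cm$, we have $m(\tau)\le C\int_\tau^{\tau+1}m\to0$. From now on, $\nu>0$.

*Step 2: uniform bounds and (R1).* Put $\tilde k=e^{-\nu\tau}k$ and $D_u=e^{-\nu u}N_u$, and let
$$Z_\tau=R_0D_\tau+\int_0^\tau\tilde k(\tau-u)D_u\,du\overset d=e^{-\nu\tau}R_\tau.$$
By (A.3), $\|Z\|_\theta\le C$. Equation (2.4) becomes
$$\tilde k=G^{\psi-1}=\big(\|Z\|_{\theta-1}/\|Z\|_\theta\big)^\chi.\tag{A.11}$$
Moreover, $Z_\tau\ge\min\{1,\min_{[0,\tau]}\tilde k\}\cdot\underline Z$, where $\underline Z=\min\{1,R_0\}\min_{u\le1}D_u$ has finite moments of all real orders.

If $\psi<1$, then $\tilde k\ge1$. If $\psi>1$, then $\tilde k\le1$ and $0<\chi<1$. At a time when $\tilde k$ equals its running minimum, (A.11) then gives $\tilde k\ge c\,\tilde k^\chi$. So $\inf\tilde k>0$ in both cases.

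Thus, for each $p\le\theta$, $\|Z\|_p$ stays between two positive constants. The same holds for $\tilde k$ and for each of the ratios
$$q_j=kM_{\theta-j-1}/M_{\theta-j},\qquad j=0,1,\dots$$
In particular, $\int_0^\tau(m-\nu)=\log(\|Z_\tau\|_\theta/\|Z_0\|_\theta)$ is bounded. This proves (R1).

Note that $m=q_0\le q_1\le\cdots$ and $mv=q_1-q_0$. Set $e_j=q_j-\nu-j\eta$ and $y=\frac d{d\tau}\log\tilde k$. By (A.2) and (A.3),
$$y=\chi(e_1-e_0)=\rho\,(\dot m/m+e_0).\tag{A.12}$$
Hence $y$ and $\dot m$ are bounded.

*Step 3: an energy inequality.* We claim that
$$\int_0^\tau e_1^2\le\int_0^\tau y^2+C\qquad\text{for all }\tau.\tag{A.13}$$
Let $p=\theta-1>0$, $\gamma=\nu+\eta+y$ and $A=R/k$. Then
$$dA=\big(1+[(1-p)\eta-\gamma]A\big)d\tau+\sqrt{2\eta}\,A\,dB.$$
Put $u(\tau,x)=\partial_x\log\|A_\tau+x\|_p$, so that $u(\tau,0)=q_1$. Itô's formula gives
$$\partial_\tau\log\|A_\tau+x\|_p=\mathcal F_\gamma[u]:=u+\gamma(xu-1)+\eta\big((1-p)xu+x^2u_x+px^2u^2\big).$$
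Taking $x=0$ shows that $\int_0^\tau(q_1-\gamma)$ is bounded.

For $b>0$, let $A^b$ have density $\varrho(z)\propto z^{-1-p-b/\eta}e^{-1/(\eta z)}$, which is Dufresne's law. Put $u^b=\partial_x\log\|A^b+x\|_p$. The density satisfies $(\eta z^2\varrho)'=(1+[(1-p)\eta-b]z)\varrho$. An integration by parts therefore gives $\mathcal F_b[u^b]=0$, and in particular $u^b(0)=b$. By Hölder's inequality, $\log\|A^b+x\|_p$ is convex in $\log x$. So $xu^b$ increases from $0$ to $1$.

The difference $d=u-u^b$ solves
$$d_\tau=\partial_x\big(\eta x^2d_x+Vd\big)+(\gamma-b)\,\partial_x(xu^b),$$
where $V=1+\gamma x+\eta(1-p)x+\eta px^2(u+u^b)$. The flux $\eta x^2d_x+Vd$ is bounded and tends to $0$ as $x\to\infty$. This is because $xu\to1$ and $x^2u_x\to-1$ boundedly, and likewise for $u^b$.

Let $\varphi_\epsilon$ be smooth convex approximations of the positive part, with $0\le\varphi_\epsilon'\le1$ and $0\le\varphi_\epsilon''\le(2/\epsilon)\mathbf 1_{(0,\epsilon)}$. Multiply the equation by $\varphi_\epsilon'(d)$ and integrate by parts over $[0,\tau]\times[0,\bar x]$. The term $-\eta\iint x^2\varphi_\epsilon''(d)d_x^2$ is nonpositive. The term $-\iint\varphi_\epsilon''(d)\,d\,Vd_x$ vanishes as $\epsilon\downarrow0$, by dominated convergence. The flux at $x=0$ equals $q_1-b$. Letting $\epsilon\downarrow0$ and then $\bar x\to\infty$ gives
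$$\int_0^\tau(q_1-b)^+\le\int_0^\tau(\gamma-b)^++\int_0^\infty d^+(0,x)\,dx.$$
Since $u\le1/x$ and $u^b\le1/x$, the last integral is at most $\int_0^1u(0,x)\,dx+\log\|A^b+1\|_p$. This bound is locally uniform in $b>0$.

Let $\Lambda$ be an upper bound for $q_1$ and $|\gamma|$. For $b\in[\inf q_1,\Lambda]$, we have shown that
$$\int_0^\tau(q_1-b)^+\le\int_0^\tau(\gamma-b)^++C.$$
The same inequality holds for $b\in[-\Lambda,\inf q_1]$, because $\int_0^\tau(q_1-\gamma)$ is bounded. Integrating over $b\in[-\Lambda,\Lambda]$ gives $\int_0^\tau(q_1+\Lambda)^2\le\int_0^\tau(\gamma+\Lambda)^2+C$. Using the boundedness of $\int_0^\tau(q_1-\gamma)$ once more, we may replace $\Lambda$ by $-\nu-\eta$. This is (A.13).

*Step 4: convergence under (C1) or (C2).* Since $\theta>1$, either condition implies $0<|\chi|\le1$. By (A.12),
$$\int_0^\tau ye_0=\rho\int_0^\tau e_0^2+\rho\,\big[m-\nu\log m\big]_0^\tau=\rho\int_0^\tau e_0^2+O(1).$$
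Substituting $e_1=e_0+y/\chi$ into (A.13) gives
$$\Big(1+\frac{2\rho}\chi\Big)\int_0^\tau e_0^2+\Big(\frac1{\chi^2}-1\Big)\int_0^\tau y^2\le C.$$
Here $\rho/\chi=1/(\psi(\theta-1))>0$. So $m-\nu$ is square integrable. It is also Lipschitz, and therefore tends to zero.

*Step 5: convergence under (C4).* We first show that $v\le\bar v$. By (A.4), $\dot a\le1-\tilde\nu a$ with $a(0)=1$. Hence $q_j\ge m\ge\min\{1,\tilde\nu\}$. By (A.1),
$$\dot q_j/q_j=y+(\theta-j-1)e_{j+1}-(\theta-j)e_j.\tag{A.14}$$
The functions $v_j=q_{j+1}/q_j-1\ge0$ start at zero, and $v_0=v$. They satisfy
$$\frac d{d\tau}\log(1+v_j)=2\eta-q_j\big[(\theta-j)v_j-(\theta-j-2)(1+v_j)v_{j+1}\big].$$
Let $j_*=\lceil\theta\rceil-2$. Suppose that there is a first time at which some $v_j$ with $j\le j_*$ reaches $\bar v$. If $j<j_*$, the bracket is at least $\bar v(2-(\theta-2)\bar v)$. If $j=j_*$, it is at least $\theta_0\bar v$, because $\theta-j_*-2\le0$. By (C4) the derivative is negative, a contradiction.

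Next let $\bar y=\limsup|y|$. Given $\epsilon>0$, choose $\tau_1$ such that $|y|\le\bar y+\epsilon$ after $\tau_1$. For $\tau>\tau_1$, set
$$U=\frac1{Z_\tau}\int_0^{\tau-\tau_1}(y\tilde k)(\tau-u)D_u\,du,\qquad\Delta=D_\tau+\int_{\tau-\tau_1}^\tau D_u\,du.$$
Then $|U|\le\bar y+\epsilon$, $\Delta\le CZ_\tau$ and $\|\Delta\|_\theta\to0$.

Let $\mathbb E^{(p)}$ denote expectation with density $Z_\tau^p/\mathbb EZ_\tau^p$. For $p\in\{\theta-1,\theta\}$, Itô's formula applied to $Z$ gives
$$\frac d{d\tau}\log\|Z_\tau\|_p=\mathbb E^{(p)}U+O\big(\mathbb E^{(p)}[\Delta/Z_\tau]\big).$$
By Hölder's inequality, the error term is at most $C\|\Delta\|_\theta^{\min\{p,1\}}$, which tends to zero.

The density of $\mathbb E^{(\theta-1)}$ with respect to $\mathbb E^{(\theta)}$ has variance $v$ under the latter. So (A.11) and the Cauchy–Schwarz inequality give
$$|y|\le|\chi|\sqrt{\bar v}\,(\bar y+\epsilon)+o(1).$$
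Since $\chi^2\bar v<1$, we conclude that $\bar y=0$. Finally, (A.12) gives $\dot a=1-(\nu+y/\rho)a$, so $a\to1/\nu$. ∎

### A.5 Proof of Theorem 3.3

We use the following theorem of Chow, Mallet-Paret and Yorke (1978); see also Ize (1985).

> Let $\dot e=F(\nu,e)$ be a smooth family of ODEs in $\mathbb R^n$, with $F(\nu,0)=0$ and Jacobian $\mathbf J(\nu)$ at $e=0$. Suppose that $\mathbf J(\nu_0)$ is invertible, and that $\mathbf J(\nu)$ has no eigenvalue on the imaginary axis for $\nu\ne\nu_0$ near $\nu_0$. If the number of eigenvalues with positive real part, counted with multiplicity, differs on the two sides of $\nu_0$, then every neighborhood of $(\nu_0,0)$ contains a nonconstant periodic orbit.

For $\theta=n$, equations (A.12) and (A.14) form a closed system in $e=(e_0,\dots,e_{n-1})$:
$$\dot e_j=(\nu+j\eta+e_j)(\mathbf Me)_j,\qquad(\mathbf Me)_j=\chi(e_1-e_0)+(n-j-1)e_{j+1}-(n-j)e_j.\tag{A.15}$$
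Here $\chi=(\psi-1)(n-1)$ and $\mathbf J(\nu)=\operatorname{diag}(\nu+j\eta)\,\mathbf M$.

*Step 1: stability for large $\nu$.* The matrix $\mathbf M$ multiplies constant vectors by $-1$. On the differences $d_j=e_{j+1}-e_j$, it acts by $d_j\mapsto(n-j-2)d_{j+1}-(n-j)d_j$. Its eigenvalues are therefore $-1,\dots,-n$. So $\mathbf J(\nu)$ is invertible for $\nu>0$ and stable for large $\nu$.

The product $\prod_{i\le j}(z_i+z_j)$ over the eigenvalues of $\mathbf J(\nu)$ is thus a nonzero polynomial in $\nu$. Hence imaginary eigenvalues occur for only finitely many $\nu$.

*Step 2: instability at $\nu=0$.* This step also allows $\psi=0$. Look for an eigenvector of $\mathbf J(0)$ with $e_0=0$ and eigenvalue $n\eta z$, where $\operatorname{Re}z>0$. With $\xi_j=(n-j)e_j$ and $\xi_n=0$, the equations are
$$\Big(1+\frac zj+\frac z{n-j}\Big)\xi_j=(\psi-1)\xi_1+\xi_{j+1},\qquad1\le j\le n-1.$$
They have a nonzero solution whenever $z$ is a zero of
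$$\Phi_n(z)=1+(1-\psi)\sum_{i=1}^{n-1}\prod_{j=1}^i\Big(1+\frac zj+\frac z{n-j}\Big)^{-1}.$$
This function satisfies three bounds:

- $|\Phi_n|\le n$ on the right half-plane.
- $1\le\Phi_n\le2$ on $[2,\infty)$, since there the $i$-th product is at most $2/((i+1)(i+2))$.
- $\Phi_n(1/4)\ge c\sqrt n$, since each product is at least $\exp(-\frac12\sum_{j<n}1/j)$.

Suppose that, for infinitely many $n$, $\Phi_n$ has no zero in the right half-plane. Then $h_n=1-\log|\Phi_n|/\log n$ is harmonic and nonnegative there, with $h_n(2)\le1$. By Harnack's inequality, a subsequence converges to a harmonic function $h$. We have $h=1$ on $[2,\infty)$, and hence on $(0,\infty)$ by real analyticity. But $h(1/4)\le1/2$, a contradiction.

So for all large $n$, $\mathbf J(\nu)$ has an eigenvalue with positive real part for all small $\nu\ge0$. By Step 1, the number of such eigenvalues changes at some $\nu_0>0$. The bifurcation theorem then gives a nonconstant periodic solution of (A.15), with $\nu$ arbitrarily near $\nu_0$ and all $q_j:=\nu+j\eta+e_j$ positive.

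*Step 3: the periodic solution is an equilibrium.* Average $\dot q_j/q_j=(\mathbf Me)_j$ over a period. Since $\mathbf M$ is invertible, $e$ has mean zero, and so does $y:=\chi(e_1-e_0)$. For $\tau\in\mathbb R$, and with $B$ two-sided, define
$$k(\tau)=\exp\int_0^\tau(\nu+y),\qquad R_\tau=\int_{-\infty}^\tau k(u)\,\frac{N_\tau}{N_u}\,du.$$
This process solves (2.1). It has all negative moments. By Minkowski's inequality, it has all moments of order below $n+\nu/\eta$. Thus $R_0$ is regular.

The moments $\mu_i=\mathbb E(R/k)^i$ are periodic. By (A.1), they satisfy $\mu_0=1$ and
$$\dot\mu_i=i\mu_{i-1}-i\big(\nu+y+(n-i)\eta\big)\mu_i,\qquad1\le i\le n.$$
This triangular system has only one periodic solution, since each bracket has positive mean. Summing $\dot q_j/q_j=(\mathbf Me)_j$ over $j\ge n-i$ shows that the functions $(q_{n-i}\cdots q_{n-1})^{-1}$ also solve it. Hence $q_j=kM_{n-j-1}/M_{n-j}$ for all $j<n$.

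By (A.2), it follows that $\frac d{d\tau}\log G^{\psi-1}=y$. So (2.4) holds after multiplying $R$ and $k$ by a constant. Let $K$ have the law of $\|R_0\|_n^{1/\psi-1}R_0$. By Proposition 2.2, $m=q_0$ is the equilibrium ratio for this $K$.

If $m$ were constant, then $e_0=0$. Equation (A.15) for $j=0$ would give $\psi(n-1)e_1=0$, and the remaining equations would give $e=0$. So $m$ is nonconstant, which proves (i).

*Step 4: positive rates.* Fix $n$ such that Step 2 applies with $\psi=0$. By continuity, there is $\epsilon>0$ such that $\mathbf J(\nu)$ has an eigenvalue with positive real part whenever $\psi\le\epsilon$ and $0\le\nu\le2\epsilon\eta$. For these $\psi$, we may therefore choose the periodic solution with $\nu>\epsilon\eta$. The definitions of $\nu$ and $\eta$ give
$$\psi\delta+(1-\psi)r=\nu-\psi\big(n+1/|\rho|\big)\eta.$$
The right-hand side is positive for small $\psi$. So $r$ and $\delta$ can both be chosen positive, which proves (ii). ∎
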